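\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\A}{\mathscr{A}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\title{Minimum $n$-Rank Approximation via Iterative Hard Thresholding:\\
A Short Convergence Proof and Its Exact Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
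\maketitle

\begin{abstract}
Zhang, Yang and Huang recover a low $n$-rank tensor by alternating a gradient step with an average of best low-rank approximations of the unfoldings. Their main theorem states that the error is halved at each step under a restricted isometry bound of order $1/\log J$, where $J=\max_i\lceil n_i/r_i\rceil$ is the largest ratio of dimension to rank, rounded up. This theorem is false in general, so it cannot be proved at full strength. We give a short, self-contained proof of it, with hypotheses and conclusion unchanged, for $J\le104$ and $129\le J\le131$, and we give a counterexample for every other $J$. For all $J$, the same proof yields the rate $\frac12$ under a bound of order $1/\sqrt J$, which is the optimal order. It also covers noisy data. A second counterexample shows that under the logarithmic bound the iteration can diverge from the zero initial point.

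\medskip
\noindent\emph{Keywords:} iterative hard thresholding; low-$n$-rank tensor recovery; restricted isometry constant; linear convergence
\end{abstract}

\section{Introduction}

A standard way to reconstruct a matrix of rank at most $r$ from linear measurements $\bm b$ is to solve
\begin{equation}\label{matrix}
\min_X\ \|\A(X)-\bm b\|_2^2\quad\text{s.t.}\quad \rank(X)\le r .
\end{equation}
Iterative hard thresholding solves \eqref{matrix} at a linear rate when $\A$ nearly preserves the norm of low-rank matrices \citep{gm}. For a tensor $\X\in\R^{n_1\times\cdots\times n_N}$, one may constrain each unfolding $\X_{<i>}$ instead. This gives the \emph{minimum $n$-rank approximation} (MnRA) problem of \citet{zyh}:
\begin{equation}\label{mnra}
\min_{\X}\ \|\A(\X)-\bm b\|_2^2\quad\text{s.t.}\quad \rank(\X_{<i>})\le r_i,\quad i=1,\dots,N.
\end{equation}
Their algorithm thresholds the unfoldings separately and averages the results. Later methods for \eqref{mnra} include thresholding by the higher-order singular value decomposition \citep{rss} and Riemannian gradient descent \citep{cmwx}. Those analyses concern different iterations. The only convergence argument that we know for the averaged iteration is the original one.

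The main theorem of \citet{zyh} asserts linear convergence with rate $\frac12$ under a restricted isometry condition that depends logarithmically on $J=\max_i\lceil n_i/r_i\rceil$.\footnote{Statements and equation numbers from that paper refer to arXiv:1311.4291, as revised on 8 April 2014. We have not compared the journal version.} In this paper we show that the theorem is true exactly when
\begin{equation}\label{good}
J\le104\qquad\text{or}\qquad129\le J\le131 .
\end{equation}
Thus no proof of the unrestricted statement exists. What we prove is one contraction estimate, valid for all $J$, which contains the original theorem for every $J$ in \eqref{good}.

The original argument uses SVD bases, a projection lemma of \citet{gm}, a three-term expansion, a splitting of the error by singular values, and a restricted orthogonality estimate. Ours needs none of these. We project onto column spaces, and use only Pythagoras' theorem, the triangle inequality and basic properties of operator norms. The whole proof consists of Lemmas~\ref{threshold} and~\ref{cover} and the few lines after Theorem~\ref{main}.

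Section 2 fixes notation, and Section 3 recalls the algorithm and the earlier ideas on which we draw. The convergence proof is in Section 4. Section 5 contains the counterexamples, on which that proof does not depend, and Section 6 summarizes the results.

\section{Preliminary knowledge}

Let $\mathbb T=\R^{n_1\times\cdots\times n_N}$, with the entrywise inner product and the Frobenius norm $\|\cdot\|_F$. The mode-$i$ unfolding $\B_i(\X)=\X_{<i>}$ is the matrix whose rows are labelled by the $i$-th index of $\X$ and whose columns are labelled by the remaining indices. Since $\B_i$ only rearranges entries, it is an isometry and its adjoint $\B_i^*$ is its inverse. For positive integers $r_i$, we call $\X$ an $(r_1,\dots,r_N)$-rank tensor if $\rank(\X_{<i>})\le r_i$ for every $i$.

All projections are orthogonal. Multiplication by a projection matrix, on either side, is itself a projection on the space of matrices. An operator and its adjoint have the same norm. The norm of a self-adjoint operator is the largest absolute value of its quadratic form on the unit sphere.

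We write $R_r(Y)$ for a matrix of rank at most $r$ nearest to $Y$ in the Frobenius norm, with ties broken arbitrarily. If $P$ projects onto the column space of $R_r(Y)$, then $R_r(Y)=PY$, because $PY$ is the unique matrix nearest to $Y$ with columns in that space.

\section{Iterative hard thresholding for low $n$-rank tensor recovery}

\citet{bd} analysed iterative hard thresholding for sparse vectors under the restricted isometry property, and \citet{gm} treated matrices. In such proofs, thresholding enlarges the error by at most a constant factor. For vectors, \citet{f} lowered this factor from $2$ to $\sqrt3$, and \citet{sl} and \citet{zl} obtained the sharp value $(1+\sqrt5)/2$. For a matrix $X$ of rank $r$, \citet{lhz} proved that $\|R_r(X+G)-X\|_F\le\sqrt5\,\|R_r(G)\|_F$.

Lemma~\ref{threshold} below is a matrix form of Foucart's estimate in which the two terms are kept apart. Its proof starts from the same orthogonal splitting as that of \citet{lhz}. Lemma~\ref{cover} uses the standard description of a restricted isometry constant as an operator norm \citep[Chapter 6]{fr}. We prove both lemmas in full.

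Given a linear map $\A:\mathbb T\to\R^p$ and weights $w_i\ge0$ with $\sum_iw_i=1$, the iteration is the following.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 3.1}\quad Iterative hard thresholding for MnRA \citep{zyh}\\
\hline
\textbf{Input:} $\A$, $\bm b$, ranks $r_i$, weights $w_i$, step size $\tau>0$, initial point $\X^0\in\mathbb T$\\
\textbf{for} $k=0,1,2,\dots$\\
\qquad $\Y^k=\X^k-\tau\A^*(\A(\X^k)-\bm b)$\\
\qquad $M_i^k=R_{r_i}(\B_i(\Y^k))$,\quad $i=1,\dots,N$\\
\qquad $\X^{k+1}=\sum_{i=1}^Nw_i\B_i^*(M_i^k)$\\
\textbf{end}\\
\hline
\end{tabular}
\end{center}

Because of the averaging, the unfoldings of $\X^k$ may have full rank. This is why the dimensions enter the analysis.

\section{Convergence Results}

We first recall the restricted isometry constant (RIC) and the statement under study.

\begin{definition}[\citealp{shi}]
The RIC $\delta_{\bf r}$ of $\A$ is the least constant such that
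\[
\bigl|\,\|\A(\Z)\|_2^2-\|\Z\|_F^2\,\bigr|\le\delta_{\bf r}\|\Z\|_F^2
\]
for all ${\bf r}$-rank tensors $\Z$.
\end{definition}

With ${\bf 3r}^i=(n_1,\dots,n_{i-1},3r_i,n_{i+1},\dots,n_N)$, put
\[
\delta=\max_i\delta_{{\bf 3r}^i},\qquad J=\max_i\lceil n_i/r_i\rceil,\qquad L=1+\lceil\log_2J\rceil,\qquad K=\max\{J,3\}.
\]
The self-adjoint operator $\E=\A^*\A-I$ then satisfies
\begin{equation}\label{rip}
|\langle\Z,\E(\Z)\rangle|\le\delta\|\Z\|_F^2\quad\text{whenever }\rank(\Z_{<i>})\le3r_i\text{ for some }i.
\end{equation}

\begin{claim}[Theorem 4.1 in \citealp{zyh}]
Let $\X^*$ be an $(r_1,\dots,r_N)$-rank tensor and let $\bm b=\A(\X^*)$. If
\begin{equation}\label{hyp}
\frac34<\tau<\frac54\qquad\text{and}\qquad\delta<\frac{\frac14-|1-\tau|}{\tau L},
\end{equation}
then for all $k\ge0$ the iterates of Algorithm 3.1 satisfy
\begin{equation}\label{half}
\|\X^{k+1}-\X^*\|_F\le\tfrac12\|\X^k-\X^*\|_F,\qquad
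\|\X^k-\X^*\|_F\le2^{-k}\|\X^0-\X^*\|_F .
\end{equation}
\end{claim}

Our first lemma says that the thresholding error is controlled by the perturbation on a subspace of dimension at most $2r$.

\begin{lemma}\label{threshold}
Let $Y=X+G$ with $\rank(X)\le r$. Let $P$ project onto the column space of $R_r(Y)$, and let $S$ project onto $\range(P)+\range(X)$. Then
\[
\|R_r(Y)-X\|_F^2\le\|PG\|_F^2+2\|SG\|_F^2 .
\]
\end{lemma}

\begin{proof}
Let $Q$ be the projection $S-P$. The two terms of $PY-X=PG-QX$ are orthogonal, so it suffices to show that $\|QX\|_F\le\sqrt2\|SG\|_F$.

Let $V$ project onto the row space of $X$, so that $XV=X$. Since $\rank(SYV)\le r$, we have $\|Y-PY\|_F^2\le\|Y-SYV\|_F^2$. Subtracting $\|(I-S)Y\|_F^2$ from both sides gives
\[
\|QY\|_F\le\|SY(I-V)\|_F=\|SG(I-V)\|_F .
\]
Hence
\[
\|QX\|_F=\|QYV-QGV\|_F\le\|SG(I-V)\|_F+\|SGV\|_F\le\sqrt2\,\|SG\|_F.\qedhere
\]
\end{proof}

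The second lemma bounds $\E$ on such a subspace, with no restriction on the rank of its argument. When a mode $i$ is fixed, we identify tensors with their mode-$i$ unfoldings.

\begin{lemma}\label{cover}
Fix a mode $i$ and $s\in\{1,2\}$, and let $m_s=\lceil(K-s)/(3-s)\rceil$. If $P$ is a projection on $\R^{n_i}$ of rank at most $sr_i$, then
\[
\|P\E(Z)\|_F^2\le m_s\delta^2\|Z\|_F^2\qquad\text{for every }Z.
\]
\end{lemma}

\begin{proof}
Take an orthonormal basis of $\R^{n_i}$ that begins with a basis of $\range(P)$. Since $n_i\le sr_i+m_s(3-s)r_i$, it can be covered by $m_s$ subsets of size at most $3r_i$, each containing the first $\min\{sr_i,n_i\}$ vectors. Let $\Pi_1,\dots,\Pi_{m_s}$ project onto their spans. By \eqref{rip}, each self-adjoint operator $Z\mapsto\Pi_l\E(\Pi_lZ)$ has norm at most $\delta$. As $\Pi_lP=P$,
\[
\|\E(PZ)\|_F^2\le\sum_{l=1}^{m_s}\|\Pi_l\E(\Pi_lPZ)\|_F^2\le m_s\delta^2\|Z\|_F^2 .
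\]
The adjoint of $Z\mapsto\E(PZ)$ is $Z\mapsto P\E(Z)$, which therefore obeys the same bound.
\end{proof}

Here $m_1=\lfloor K/2\rfloor$ and $m_2=K-2$. Set
\[
\kappa=m_1+2m_2=\lfloor5K/2\rfloor-4,\qquad \rho=\sqrt3\,|1-\tau|+\tau\delta\sqrt\kappa .
\]

\begin{theorem}\label{main}
Let $\X^*$ be an $(r_1,\dots,r_N)$-rank tensor and let $\bm b=\A(\X^*)$. For every $\tau>0$ and every initial point, Algorithm 3.1 satisfies
\begin{equation}\label{contraction}
\|\X^{k+1}-\X^*\|_F\le\rho\,\|\X^k-\X^*\|_F\qquad(k\ge0).
\end{equation}
In particular, the Claim holds whenever $J\le104$ or $129\le J\le131$.
\end{theorem}

\begin{proof}
Fix $k$ and $i$. Let $X$ and $D$ be the mode-$i$ unfoldings of $\X^*$ and $\X^k-\X^*$. Then $\B_i(\Y^k)=X+G$, where $G=(1-\tau)D-\tau\E(D)$. Take $P$ and $S$ from Lemma~\ref{threshold}; their ranks are at most $r_i$ and $2r_i$. With these projections fixed,
\[
\nu(Z)=\bigl(\|PZ\|_F^2+2\|SZ\|_F^2\bigr)^{1/2}
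\]
is a seminorm. Clearly $\nu(D)\le\sqrt3\|D\|_F$, and Lemma~\ref{cover} gives $\nu(\E(D))\le\delta\sqrt\kappa\|D\|_F$. By Lemma~\ref{threshold},
\[
\|\B_i^*(M_i^k)-\X^*\|_F\le\nu(G)\le|1-\tau|\,\nu(D)+\tau\,\nu(\E(D))\le\rho\,\|\X^k-\X^*\|_F .
\]
Averaging over $i$ with the weights $w_i$ proves \eqref{contraction}.

If $\kappa\le4L^2$, then \eqref{hyp} gives $\rho\le2(|1-\tau|+\tau\delta L)<\frac12$, and \eqref{half} follows. Since $\kappa$ is nondecreasing in $J$, it suffices to check $\kappa\le4L^2$ at the largest $J$ in \eqref{good} for each value of $L$:
\[
\begin{array}{c|ccccccccc}
J&1&2&4&8&16&32&64&104&131\\ \hline
\kappa&3&3&6&16&36&76&156&256&323\\
4L^2&4&16&36&64&100&144&196&256&324
\end{array}
\]
The inequality holds in every column.
\end{proof}

\noindent\textbf{Remark:} By \eqref{contraction}, the Claim becomes true for all $J$ when $L$ is replaced by $\frac12\sqrt\kappa$ in \eqref{hyp}. In the range \eqref{good}, this replacement can only weaken the hypothesis.
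\medskip

Noise adds one term to the estimate.

\begin{theorem}\label{noisy}
Let $\X^*$ be an $(r_1,\dots,r_N)$-rank tensor and let $\bm b=\A(\X^*)+\epsilon$. If $\rho<1$, then
\[
\|\X^k-\X^*\|_F\le\rho^k\|\X^0-\X^*\|_F+\frac{\tau\sqrt{3(1+\delta)}}{1-\rho}\,\|\epsilon\|_2 .
\]
\end{theorem}

\begin{proof}
In the preceding proof, $G$ acquires the term $\tau\A^*(\epsilon)$. By \eqref{rip}, the map $Z\mapsto\A(SZ)$ has norm at most $\sqrt{1+\delta}$, and so does its adjoint. Thus
\[
\nu(\A^*(\epsilon))\le\sqrt3\,\|S\A^*(\epsilon)\|_F\le\sqrt{3(1+\delta)}\,\|\epsilon\|_2 .
\]
So \eqref{contraction} holds with $\tau\sqrt{3(1+\delta)}\|\epsilon\|_2$ added on the right. Iterate and sum the geometric series.
\end{proof}

Under \eqref{good} and \eqref{hyp} we have $\rho<\frac12$, and the noise coefficient is less than $4\tau\sqrt{1+\delta}$. Theorem~\ref{noisy} therefore contains the noisy result of \citet[Theorem 4.2]{zyh} in the same range.

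\section{Counterexamples}

The logarithm in the Claim comes from the last inequality in (4.7) of \citet{zyh}. There a sum of $J_i$ norms is bounded by $\lceil\log_2J_i\rceil$ times the square root of a sum of squares. For equal terms the correct factor is $\sqrt{J_i}$. We now show that the gap cannot be repaired. The first example settles every $J$ outside \eqref{good}. The second shows that starting at zero, or asking only for an asymptotic rate, does not restore the Claim.

\subsection{Failure for every remaining value of $J$}

We specify $\A$ through its quadratic form, as is common for counterexamples in matrix sensing \citep[see, e.g.,][]{zsl}. The form is chosen so that one gradient step produces the configuration with which \citet[Theorem 3]{lhz} showed their constant $\sqrt5$ to be sharp. For an $n\times n$ matrix $Z$ with $n\ge3$, let
\[
q(Z)=\sum_{a\le2<j}(z_{aa}z_{jj}-z_{aj}z_{ja}).
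\]

\begin{lemma}\label{minors}
If $\rank(Z)\le3$, then $|q(Z)|\le\|Z\|_F^2/\sqrt2$.
\end{lemma}

\begin{proof}
For $\bm x,\bm y\in\R^n$, let $[\bm x,\bm y]=(x_ay_j-x_jy_a)_{a\le2<j}$. Lagrange's identity gives $\|[\bm x,\bm y]\|_2\le\|\bm x\|_2\|\bm y\|_2$. Take a singular value decomposition $Z=\sum_{s=1}^3\sigma_s\bm u_s\bm v_s^\top$ with $\sigma_1\ge\sigma_2\ge\sigma_3\ge0$. By the Cauchy--Binet formula,
\[
q(Z)=\sum_{s<t}\sigma_s\sigma_tc_{st},\qquad c_{st}=\langle[\bm u_s,\bm u_t],[\bm v_s,\bm v_t]\rangle,\qquad|c_{st}|\le1 .
\]
Apply the same formula to the projection $\Pi=\sum_s\bm u_s\bm u_s^\top$, and let $B$ be its upper left $2\times2$ block. Since $\Pi^2=\Pi$ and $I-B$ is positive semidefinite,
\[
\sum_{s<t}\|[\bm u_s,\bm u_t]\|_2^2=q(\Pi)=(\tr B)(3-\tr B)-\tr(B-B^2)=2-2\det(I-B)\le2 .
\]
The same bound holds for the $\bm v_s$, so $\sum_{s<t}|c_{st}|\le2$ by the Cauchy--Schwarz inequality. Hence $|q(Z)|$ is at most the sum of the two largest products $\sigma_s\sigma_t$:
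\[
|q(Z)|\le\sigma_1(\sigma_2+\sigma_3)\le\sqrt2\,\sigma_1\sqrt{\sigma_2^2+\sigma_3^2}\le\|Z\|_F^2/\sqrt2.\qedhere
\]
\end{proof}

\begin{theorem}\label{sharp}
Let $105\le J\le128$ or $J\ge132$. For every $N\ge2$ and all weights $w_i$, there is an instance with $n_i=J$, $r_i=1$ and $\tau=1$ that satisfies the hypotheses of the Claim and has $\|\X^1-\X^*\|_F>\frac12\|\X^0-\X^*\|_F$.
\end{theorem}

\begin{proof}
Put $m=J-2$. Then $5m>8L^2$. Indeed, for $L=8$ we have $5m\ge515>512$, for $L=9$ we have $5m\ge650>648$, and for $L\ge10$ we have $5m\ge5(2^{L-2}-1)>8L^2$. We may therefore choose $\gamma$ with
\[
\frac1{2\sqrt{5m}}<\gamma<\min\Bigl\{\frac1{4\sqrt2\,L},\ \frac1{\sqrt{2m}}\Bigr\}.
\]

(a) \textbf{The measurements.} If $N=2$, let $\tilde q=q$. If $N\ge3$, let $Z^{(i)}_{st}$ be the entry of $\Z$ whose $i$-th index is $s$ and whose other indices all equal $t$, and let
\[
\tilde q(\Z)=\sum_{a\le2<j}\Bigl(z_{a\cdots a}z_{j\cdots j}-\sum_{i=1}^NZ^{(i)}_{aj}Z^{(i)}_{ja}\Bigr).
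\]
In both cases,
\begin{equation}\label{qbound}
|\tilde q(\Z)|\le\|\Z\|_F^2/\sqrt2\quad\text{whenever }\rank(\Z_{<i>})\le3\text{ for some }i.
\end{equation}
For $N=2$ this is Lemma~\ref{minors}. For $N\ge3$, that lemma applies to $Z^{(i)}$, which is a submatrix of $\Z_{<i>}$. The off-diagonal entries of $Z^{(1)},\dots,Z^{(N)}$ occupy distinct positions of $\Z$, so
\[
|\tilde q(\Z)-q(Z^{(i)})|\le\tfrac12\bigl(\|\Z\|_F^2-\|Z^{(i)}\|_F^2\bigr),
\]
and \eqref{qbound} follows.

Let $\mathscr Q$ be the self-adjoint operator with $\langle\Z,\mathscr Q(\Z)\rangle=2\tilde q(\Z)$. On the entries $z_{j\cdots j}$ it acts as the adjacency matrix of the complete bipartite graph with parts of sizes $2$ and $m$. The other entries are either swapped in pairs with a change of sign or sent to zero. Thus $\|\mathscr Q\|=\sqrt{2m}$, and we can define $\A=(I-\gamma\mathscr Q)^{1/2}$, with values read as vectors. By \eqref{qbound}, $\delta\le\sqrt2\gamma<1/(4L)$, which is \eqref{hyp}.

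(b) \textbf{The first step.} Let $\W_j=\bm e_j\otimes\cdots\otimes\bm e_j$ and $\mathcal D=\sum_{j\ge3}\W_j$. Then $\|\mathcal D\|_F=\sqrt m$ and $\mathscr Q(\mathcal D)=m(\W_1+\W_2)$. For $0<\theta<2$, take $\X^*=-\theta\gamma m\W_1$ and $\X^0=\X^*+\mathcal D$. We obtain
\[
\Y^0=\X^*+\gamma\mathscr Q(\mathcal D)=\gamma m\bigl((1-\theta)\W_1+\W_2\bigr).
\]
Since $|1-\theta|<1$, thresholding in any mode returns $\gamma m\W_2$. Therefore $\X^1=\gamma m\W_2$, and
\[
\frac{\|\X^1-\X^*\|_F}{\|\X^0-\X^*\|_F}=\gamma\sqrt{m(1+\theta^2)} .
\]
As $\theta\to2$, this tends to $\gamma\sqrt{5m}>\frac12$.
\end{proof}

\noindent\textbf{Remark:} The construction works for every $J\ge3$ and every $0<\gamma<1/\sqrt{2m}$. Its limiting ratio is $\gamma\sqrt{5m}\ge\delta\sqrt{5(J-2)/2}\ge\delta\sqrt{\kappa-1}$. So the constant $\kappa$ in Theorem~\ref{main} cannot be lowered by more than $1$.

\subsection{Failure from the zero initial point}

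The experiments of \citet{zyh} use $\X^0=0$ and equal weights. The Claim also fails with these choices.

\begin{theorem}\label{diverge}
Let $N\ge3$, $\frac34<\tau<\frac54$, $w_i=1/N$ and $\X^0=0$. For every sufficiently large $J$, there is an instance satisfying the hypotheses of the Claim for which
\[
\|\X^k-\X^*\|_F\ge c\mu^k\quad(k\ge0),\qquad\text{with }c>0\text{ and }\mu>\tau-1/N .
\]
In particular, $\mu>\frac23$ when $\tau=1$, and the iterates are unbounded when $\tau=\frac65$ and $N\ge5$.
\end{theorem}

\begin{proof}
Let $m=J-1\ge3N^2$ and $\eta=\sqrt{3/m}$, so that $N\eta\le1$. Index each mode by $0,1,\dots,m$, take $r_i=1$, and put
\[
\X^*=\bm e_0^{\otimes N},\qquad
\U_l=\frac1{\sqrt m}\sum_{j=1}^m\bm e_j^{\otimes(l-1)}\otimes\bm e_0\otimes\bm e_j^{\otimes(N-l)},\qquad
\U=\sum_{l=1}^N\U_l .
\]
The tensors $\X^*,\U_1,\dots,\U_N$ are orthonormal.

(a) \textbf{The measurements.} Write $z_l=\langle\Z,\U_l\rangle$ and define
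\[
\A(\Z)=\Bigl(\Z-\sum_{l=1}^Nz_l\U_l,\ \ \langle\Z,\eta\X^*+\U\rangle\Bigr),
\]
where the first component is expressed in an orthonormal basis of $\{\U_1,\dots,\U_N\}^\perp$. Suppose that $\|\Z\|_F=1$ and $\rank(\Z_{<i>})\le3$, so that $\Z_{<i>}$ has nuclear norm at most $\sqrt3$. For $l\ne i$, the nonzero entries of $\B_i(\U_l)$ lie in distinct rows and columns, because $N\ge3$. Its spectral norm is thus $m^{-1/2}$, and $|z_l|\le\eta$. Hence $t=\eta\langle\Z,\X^*\rangle+\sum_{l\ne i}z_l$ satisfies $|t|\le N\eta$, and
\[
\bigl|\|\A(\Z)\|_2^2-1\bigr|=\Bigl|2z_it+t^2-\sum_{l\ne i}z_l^2\Bigr|\le2N\eta+N^2\eta^2\le3N\eta .
\]
So $\delta\le3N\sqrt{3/m}$, and \eqref{hyp} holds for large $J$.

(b) \textbf{The iterates.} We show by induction that
\[
\X^k=(1+x_k)\X^*+\frac{y_k}N\,\U,
\]
starting from $(x_0,y_0)=(-1,0)$. For such an iterate,
\[
\A^*\A(\X^k-\X^*)=x_k\X^*+(\eta x_k+y_k)(\eta\X^*+\U).
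\]
It follows that $\Y^k=(1+x_{k+1})\X^*+y_{k+1}\U$, where
\[
\begin{pmatrix}x_{k+1}\\y_{k+1}\end{pmatrix}=T\begin{pmatrix}x_k\\y_k\end{pmatrix},\qquad
T=\begin{pmatrix}1-\tau-\tau\eta^2&-\tau\eta\\-\tau\eta&1/N-\tau\end{pmatrix}.
\]
The rows of $\B_i(\Y^k)$ have disjoint supports. Row $0$ has squared norm $(1+x_{k+1})^2+y_{k+1}^2$, and every other row has squared norm $y_{k+1}^2(N-1)/m$. Unless $\Y^k=0$, row $0$ is strictly the longest. Thresholding therefore keeps exactly this row, and $\B_i^*(M_i^k)=(1+x_{k+1})\X^*+y_{k+1}\U_i$. Averaging over $i$ completes the induction.

The matrix $T$ is symmetric and its off-diagonal entry is nonzero. Hence its smaller eigenvalue $-\mu$ is strictly less than $1/N-\tau<0$, and a corresponding unit eigenvector $(v_1,v_2)$ has $v_1\ne0$. Consequently
\[
\|\X^k-\X^*\|_F=\sqrt{x_k^2+y_k^2/N}\ge\frac{|v_1x_k+v_2y_k|}{\sqrt N}=\frac{|v_1|}{\sqrt N}\,\mu^k.\qedhere
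\]
\end{proof}

\section{Conclusions}

Two elementary facts about projections give the contraction factor $\sqrt3|1-\tau|+\tau\delta\sqrt\kappa$ for iterative hard thresholding applied to MnRA. Together with the examples, this determines the status of the main theorem of \citet{zyh}:
\begin{itemize}
\item For $J\le104$ and $129\le J\le131$, the theorem and its noisy version hold as stated.
\item For every other $J$, the theorem is false. For large $J$, its hypotheses do not even ensure that the iterates started at zero remain bounded.
\item For all $J$, the theorem holds with $\frac12\sqrt\kappa$ in place of $1+\lceil\log_2J\rceil$, and the order $\sqrt J$ of this factor cannot be improved.
\end{itemize}
The counterexamples use specially designed measurements. They do not contradict the good performance reported for the algorithm on random tensor completion problems.

\end{document}
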